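# Optimal Pretrain–Test Mismatch Exponentially Reduces the Task Diversity Needed for In-Context Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which tasks should a model be pretrained on if it is to learn in context on a given test distribution? For linear attention, Letey, Zavatone-Veth, Lu and Pehlevan showed by example that the test distribution need not be the best choice. We solve this selection problem for in-context linear regression by a learner with no architectural constraint: the global minimizer of the pretraining loss. We first find its exact high-dimensional error under arbitrary Gaussian task mismatch. We then find the least error over all sets of $e^{Rd}$ tasks with labels of order one, all task frequencies, and all levels of pretraining label noise. The optimum is approached by thresholding the test spectrum, inflating both the tasks and the noise, and discarding long task vectors. With $\ell\gg d$ examples in dimension $d$, this comes arbitrarily close to the Bayes error using at most about $e^{d^2/4\ell}$ tasks. Pretraining on a full-rank test distribution requires about $(\ell/d)^{d/2}$.

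## I. Introduction

A model acquires in-context learning (ICL) from a finite collection of pretraining tasks, and is then asked to solve new ones. Its designer must decide what that collection should contain. Letey et al. [1] computed how a mismatch between the pretraining and test task covariances affects linear attention. They found that, when tasks are scarce, a pretraining spectrum steeper than the test spectrum can do better than the test spectrum itself. They attributed this to the inductive bias of the model, and left open a general rule for optimal pretraining.

Two things are therefore unknown: whether mismatch still helps when the architecture imposes no bias, and how much the best possible choice of tasks can gain.

> **Central Question.** Given a test distribution and a budget of distinct pretraining tasks, what is the smallest ICL error that any curriculum can produce, and which curriculum produces it?

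We answer this question for the *fully trained learner*, which minimizes the pretraining loss over all functions of the context. Our contributions are these:

- We give its exact error when the pretraining and test tasks are Gaussian with arbitrary covariances (Result 1).
- We determine the optimal tradeoff between task diversity and error (Result 2). The lower bound needs no randomness, symmetry or convexity of the task set, and an explicit construction approaches it.
- We show that pretraining on the test distribution is strictly suboptimal at every task diversity exponent below its own threshold for Bayes optimality. That threshold is a sum of two terms. An optimal curriculum removes the first, and no bounded curriculum reduces the second (Corollary 1). Lowering the threshold at all requires noisier labels in pretraining than at test time (Corollary 2).

### A. Related Work

**Task diversity and task shift in ICL.** Raventós et al. [3] identified the fully trained learner, under the name dMMSE, and found that Transformers follow it at low task diversity. Transformers move toward it as training continues [4], as do kernel machines as the number of contexts grows [5]. Lu et al. [2] solved linear attention in high dimensions and contrasted it with the dMMSE, which for very long contexts is a nearest-task search. Task shift is studied in [1, 6, 7], and the effect of the tails of the task distribution in [8]. Turnbull and Simon [5] design task sets that delay memorization. We optimize the predictor at which training ends. Beneficial mismatch is also known in kernel regression [9].

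**Random codebooks.** A posterior over independent tasks is a random energy model [10]. This observation underlies work on mismatched lossy coding [11], codeword estimation [12] and kernel density estimation [13]. The relative entropy threshold in Result 1 is that of importance sampling [14]. Result 1 adapts these ideas to regression with a new test task. Reverse water-filling is classical in rate–distortion theory [15]. That theory does not give our lower bound, because a posterior mean averages tasks and can have far smaller error than any of them.

**Tools.** The ridge formulas in Appendix A are known [16, 17]. Gaussian integration by parts has been used to relate the training error, test error and degrees of freedom of convex estimators [18]. To obtain such relations for arbitrary finite sets, we use the Gumbel representation of a posterior [19], small perturbations of the kind used for spin glasses, and Talagrand's positivity principle in the form given by Panchenko [20].

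## II. Model Setup

**ICL of linear regression.** As in [1], a test context consists of a matrix $X\in\mathbb R^{\ell\times d}$ with independent rows $x_i\sim\mathcal N(0,I/d)$, and labels
$$y=Xw+\epsilon,\qquad w\sim\mathcal N(0,C_{\rm test}),\qquad \epsilon\sim\mathcal N(0,\rho I_\ell).$$
Here $X,w,\epsilon$ are independent. The model predicts the label of a fresh token $x$.

**Curricula.** A *curriculum* consists of tasks $t_1,\dots,t_k\in\mathbb R^d$, frequencies $\pi_j>0$, and a label noise variance $\rho_{\rm train}>0$. Pretraining contexts are generated as above, with $w=t_j$ chosen with probability $\pi_j$, and with noise variance $\rho_{\rm train}$. The curriculum has *rate* $R$ if $k\le e^{Rd}$. It is *$K$-bounded* if every $|t_j|^2\le Kd$, so that the noiseless labels have variance at most $K$.

**The fully trained learner.** Among all measurable predictors, the expected squared pretraining loss is minimized by $x\cdot\hat w$, where
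$$\hat w=\sum_jp_jt_j,\qquad p_j\propto\pi_j\exp\Big(-\frac{|y-Xt_j|^2}{2\rho_{\rm train}}\Big).\tag{1}$$
Its test error is
$$\mathcal E_{\rm ICL}=\rho+\tfrac1d\,\mathbb E|w-\hat w|^2 .$$

At fixed $d$, take any sequence of models whose pretraining loss tends to this minimum. The sequence converges to (1) in probability on test contexts, because pretraining contexts have a positive density. By Fatou's lemma, its limiting test error is at least $\mathcal E_{\rm ICL}$. Equality holds if the squared outputs are uniformly integrable.

**The high-dimensional limit.** We let $d\to\infty$ with $\alpha=\ell/d$ and $\rho>0$ fixed. Task covariances have bounded operator norm, and trace at least a constant times $d$. Rates may depend on $d$, but stay in a compact subset of $(0,\infty)$.

**Notation.** We write $C=C_{\rm test}$, $W=X^\top X$ and $\operatorname{tr}[B]=\operatorname{Tr}(B)/d$. The relation $\simeq$ means that the difference tends to zero, in probability if it is random. Define the decreasing function
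$$\varphi(a)=\frac\alpha2\,(a-1-\log a),\qquad 0<a\le1,$$
and let $a_R\in(0,1)$ solve $\varphi(a_R)=R$.

**Ridge quantities.** For a bounded matrix $A\succeq0$, there is a unique $a\in(0,1]$ such that
$$G=\alpha aA\,(I+\alpha aA)^{-1},\qquad a=1-\operatorname{tr}[G]/\alpha.\tag{2}$$
We call $G$ the *gain* of $A$. It determines $a$ and $A$. The corresponding ridge estimator and its asymptotic error are
$$\hat w_G=NX^\top y,\qquad N=(I+AW)^{-1}A,\qquad e(G)=\frac{\rho+\operatorname{tr}[C(I-G)^2]}{1-\operatorname{tr}[G^2]/\alpha}.$$

The Bayes estimator for the test distribution has $A=C/\rho$. Its gain is $G_B=C(C+\sigma_BI)^{-1}$, where $\sigma_B>0$ solves $\alpha\sigma_B=\rho+\sigma_B\operatorname{tr}[G_B]$. Its error is $e_{\rm Bayes}=\alpha\sigma_B$, and its value of $a$ is $a_B=\rho/e_{\rm Bayes}$. Completing the square gives
$$e(G)=e_{\rm Bayes}+e_{\rm misalign}(G),\qquad e_{\rm misalign}(G)=\frac{\operatorname{tr}[(C+\sigma_BI)(G-G_B)^2]}{1-\operatorname{tr}[G^2]/\alpha}.\tag{3}$$

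## III. Misalignment and Task Diversity Determine the ICL Error

We begin with the curricula of [1]. For $T>0$, let $G_T$ and $a_T$ be given by (2) with $A=C_{\rm train}/T$. Equivalently,
$$G_T=C_{\rm train}(C_{\rm train}+zI)^{-1},\qquad z\,(\alpha-\operatorname{tr}[G_T])=T .$$
Define
$$\mathcal R(T)=\varphi(a_T)+\frac12\operatorname{tr}\big[-\log(I-G_T)-G_T\big]+\frac1{2z}\operatorname{tr}\Big[G_T(I-G_T)\Big(C+\frac{e(G_T)}\alpha I\Big)\Big].\tag{4}$$
All three terms are nonnegative, and they vanish as $T\to\infty$.

> **Result 1: ICL error of Gaussian curricula.** Fix $\rho_{\rm train}>0$. Draw $k=\lfloor e^{Rd}\rfloor$ independent tasks from $\mathcal N(0,C_{\rm train})$ and give them equal frequencies. Let $T$ be the smallest number with $T\ge\rho_{\rm train}$ and $\mathcal R(T)\le R$. Averaged over the tasks,
> $$\mathcal E_{\rm ICL}\simeq e_{\rm Bayes}+e_{\rm misalign}(G_T)+(T-\rho_{\rm train})\,\frac{1-a_T}{a_T}.\tag{5}$$

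The proof is in Appendix B. The two covariances need not commute.

There is a phase transition at $R=\mathcal R(\rho_{\rm train})$, whose location depends on alignment through the last term of (4). Above it, the learner performs ridge regression with the pretraining covariance as its prior. Below it, the shortage of tasks raises the effective noise level to $T$. The posterior also puts weight of order one on individual tasks, and their fluctuations produce the last term of (5).

As in [1], more tasks can hurt. Take $\alpha=1$ and $C_{\rm train}=C=I$. The error tends to $\rho+2$ as $R\to0$, while the error above the transition diverges as $\rho_{\rm train}\to0$.

## IV. The Optimal Curriculum Is Mismatched

### A. Optimal Error at Fixed Task Diversity

We now allow arbitrary task sets. Define
$$e_{\rm opt}(R)=\min\big\{e(G):\ 0\preceq G\preceq I,\ \operatorname{tr}[G]\le\alpha(1-a_R)\big\}.\tag{6}$$
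Appendix C shows that the unique minimizer has the reverse water-filling form
$$G_*=(C-\theta I)_+\,(C+\sigma I)^{-1},\qquad\sigma=e_{\rm opt}(R)/\alpha,\tag{7}$$
where $\theta\ge0$ is the least number for which $\operatorname{tr}[G_*]\le\alpha(1-a_R)$. By (2), this is the gain of a matrix $A$ proportional to $(C-\theta I)_+$.

> **Result 2: The optimal curriculum.**
>
> **(a)** Fix any $K<\infty$. Every $K$-bounded curriculum of rate $R$ satisfies
> $$\mathcal E_{\rm ICL}\ge e_{\rm opt}(R)+\tfrac1d\,\mathbb E|\hat w-\hat w_{G_*}|^2-o(1).$$
> The $o(1)$ is uniform in the tasks, the frequencies and $\rho_{\rm train}$.
>
> **(b)** For every $\eta>0$, there are $K<\infty$ and $K$-bounded curricula of rate $R$, with equal frequencies, such that
> $$\mathcal E_{\rm ICL}\le e_{\rm opt}(R)+\eta+o(1).$$

Part (a) is proved in Appendix D, and part (b) in Appendix C. By (a), every nearly optimal curriculum teaches nearly the same algorithm. The construction in (b) has three steps.

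1. **Threshold.** Take the matrix $A\propto(C-\theta I)_+$ and the number $a$ that are optimal for a rate slightly below $R$.
2. **Inflate.** For a large constant $\lambda$, draw tasks from $\mathcal N(0,\lambda A)$ and set $\rho_{\rm train}=\lambda$.
3. **Prune.** Keep only the tasks with $|t|^2/d\le\lambda(1-a)/a+M$, where $M$ is a constant independent of $\lambda$.

Thresholding removes the weak test directions and steepens the rest of the spectrum. The level $\theta$ is zero once the rate is large enough. The advantage of steeper spectra at low diversity, observed in [1], therefore persists without any architectural bias.

### B. Why Inflation Helps

The following picture is not used in the proofs. After inflation, the test labels are a weak field acting on the posterior (1). The learner responds to that field linearly, so $\hat w$ is close to the posterior covariance applied to $X^\top y/\lambda$. No pretraining task has to resemble $w$. The tasks only have to reproduce a covariance matrix that depends on $X$.

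That still has a cost. To have $\ell(1-a)$ degrees of freedom, the learner must find tasks for which $|Xt|^2$ is $a$ times its typical value. A fixed task has this property with probability about $e^{-d\varphi(a)}$. This explains the constraint $a\ge a_R$ in (6).

### C. The Cost of Pretraining on the Test Distribution

Define
$$R_{\rm opt}=\frac\alpha2\Big(\log\frac{e_{\rm Bayes}}\rho-1+\frac\rho{e_{\rm Bayes}}\Big),\qquad R_{\rm match}=\frac12\operatorname{tr}\Big[\log\Big(I+\frac C{\sigma_B}\Big)\Big]+R_{\rm opt}.$$
The second quantity is the asymptotic mutual information per dimension between a test task and its context.

> **Corollary 1: Task diversity thresholds.**
>
> **(a)** If $R\ge R_{\rm opt}$, then $e_{\rm opt}(R)=e_{\rm Bayes}$. If $R<R_{\rm opt}$, then $a_R>a_B$ and
> $$e_{\rm opt}(R)\ge e_{\rm Bayes}\big(1+\alpha(a_R-a_B)^2\big).$$
>
> **(b)** The matched Gaussian curriculum, with $C_{\rm train}=C$ and $\rho_{\rm train}=\rho$, has $\mathcal E_{\rm ICL}\simeq e_{\rm Bayes}$ when $R\ge R_{\rm match}$. If $R\le R_{\rm match}-\eta$ for a fixed $\eta>0$, its error exceeds $e_{\rm opt}(R)$ by a positive constant for all large $d$.

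The two thresholds behave oppositely for long contexts. Since $1-a_B\le1/\alpha$ and $e_{\rm Bayes}\le\rho+\operatorname{tr}[C]$, for $\alpha>1$ we have
$$R_{\rm opt}\le\frac1{4(\alpha-1)},\qquad R_{\rm match}\ge\frac12\operatorname{tr}\Big[\log\Big(I+\frac{\alpha C}{\rho+\operatorname{tr}[C]}\Big)\Big].$$

The gap is large at moderate parameters too. Take $C=I$, with the values $\alpha=2$ and $\rho=0.01$ used in [1]. The formulas give $R_{\rm opt}\approx0.19$ and $R_{\rm match}\approx2.50$. At rate $R_{\rm opt}$, the optimal error is $0.020$ and the matched error is $0.97$. Always predicting zero gives $1.01$.

> **Corollary 2: Noise mismatch is necessary.** Fix $K$. If $K$-bounded curricula with $\rho_{\rm train}\le\rho$ satisfy $\mathcal E_{\rm ICL}\simeq e_{\rm Bayes}$, then $\log k\ge dR_{\rm match}-o(d)$.

Both corollaries are proved in Appendix E.

## V. Conclusions

For a fully trained in-context regressor, the task selection problem has an exact solution. A budget of $e^{Rd}$ tasks buys at most $\ell(1-a_R)$ degrees of freedom, and they are best allocated by reverse water-filling. Inflation and pruning make essentially all of them available.

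Three limits of scope remain. The results concern the minimizer of the pretraining loss, and a model limited by capacity or training time can generalize from far fewer tasks [2, 3, 5]. The lower bound holds for every fixed $K$, but we have not proved it for task norms that grow arbitrarily fast relative to $\sqrt d$. Finally, Result 2 optimizes over the pretraining noise, and the full optimal curve at a prescribed noise level is open.

# Supplementary Information

Appendix A derives the ridge formulas, and Appendix B proves Result 1. Appendix C solves (6) and proves Result 2(b). Appendix D proves Result 2(a), and Appendix E proves the corollaries.

| Symbol | Meaning |
|---|---|
| $v_G=w-\hat w_G$, $\ r_G=Xv_G+\epsilon$ | Error and residual of ridge regression |
| $v_j=w-t_j$, $\ r_j=Xv_j+\epsilon$ | Error and residual of task $j$ |
| $\partial_{in}$ | Derivative in $X_{in}$, at fixed $w$ and $\epsilon$ |
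| $\nabla$ | Gradient in $(\sqrt d\,X,w,\epsilon)$ |
| $C\wedge\theta$ | The matrix $C-(C-\theta I)_+$ |

**Notation.** "With high probability" (w.h.p.) means with probability tending to one. A random quantity is $O(1)$ if it is bounded by a constant w.h.p. and all its moments are bounded. Thus $\|X\|$, $|w|/\sqrt d$ and $|\epsilon|/\sqrt d$ are $O(1)$. For such quantities, convergence in probability implies convergence in every $L^p$. The letter $c$ denotes positive constants, and $B$ denotes any deterministic matrix of bounded operator norm.

## Appendix A: Ridge Formulas

**Lemma 1.** For bounded $A\succeq0$ with gain $G$,
$$\operatorname{tr}[BN]\simeq\frac{\operatorname{tr}[BG]}{\alpha a},\qquad\operatorname{tr}[BNW]\simeq\operatorname{tr}[BG],\tag{A1}$$
$$\rho+|v_G|^2/d\simeq e(G),\qquad|r_G|^2/\ell\simeq a^2e(G),\tag{A2}$$
$$r_G\cdot X\hat w_G/d\simeq\alpha a\operatorname{tr}\big[G(I-G)(C+e(G)I/\alpha)\big],\tag{A3}$$
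$$d^{-1}\log\det(I+AW)\simeq2\varphi(a)-\operatorname{tr}[\log(I-G)].\tag{A4}$$
In particular, $\operatorname{tr}[N]\simeq(1-a)/a$.

*Proof.* We have $0\preceq N\preceq A$ and $\hat w_G=AX^\top r_G$. By (2), the latter gives
$$GX^\top r_G=\alpha a\,(I-G)(w-v_G).\tag{A5}$$
Let $\mathbf e_n$ be the $n$th coordinate vector. Differentiation gives
$$\partial_{in}N=-N(\mathbf e_nx_i^\top+x_i\mathbf e_n^\top)N,\qquad\partial_{in}\hat w_G=N\mathbf e_n(r_G)_i+Nx_i(v_G)_n .$$
Hence every left side in the lemma has gradient $O(d^{-1/2})$. By the Gaussian Poincaré inequality, it suffices to compute the means. Also, for vectors $q,f$ of norm $O(\sqrt d)$,
$$\begin{aligned}\textstyle\sum_{i,n}q_i\,\partial_{in}(Bv_G)_n&=-(q\cdot r_G)\operatorname{Tr}(BN)+O(d),\\ \textstyle\sum_{i,n}f_n\,\partial_{in}(r_G)_i&=(\ell-\operatorname{Tr}(NW))\,(f\cdot v_G)+O(d).\end{aligned}\tag{A6}$$

*Traces.* Put $s=\alpha/(1+\mathbb E\operatorname{tr}[N])$. Integration by parts in $\operatorname{Tr}(BNW)=\sum X_{in}(XBN)_{in}$ gives $\operatorname{tr}[BNW]\simeq s\operatorname{tr}[BN]$. Together with $N+NWA=A$, this gives $\operatorname{tr}[BA]\simeq\operatorname{tr}[(I+sA)BN]$. Replacing $B$ by $(I+sA)^{-1}B$ yields
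$$\operatorname{tr}[BN]\simeq\operatorname{tr}[BA(I+sA)^{-1}].$$
For $B=I$, this reads $s+\operatorname{tr}[sA(I+sA)^{-1}]\simeq\alpha$. The left side has slope at least one in $s$, so $s\simeq\alpha a$. This proves (A1).

*Errors.* Put $S=\mathbb E|r_G|^2/\ell$ and $\bar e=\rho+\mathbb E|v_G|^2/d$. By (A1), we have $\mathbb E\,r_G\cdot\epsilon/\ell\simeq\rho a$ and $\mathbb E\,w\cdot Bv_G/d\simeq\operatorname{tr}[CB(I-G)]$. Integration by parts and (A6) give
$$\mathbb E\,r_G^\top XBv_G/d\simeq\alpha a\,\mathbb E\,v_G\cdot Bv_G/d-(S/a)\operatorname{tr}[BG].$$
For $B=I$ the left side is $\alpha(S-\rho a)+o(1)$, so $S\simeq a^2\bar e$. For $B=G$, (A5) turns the identity into
$$\bar e-\rho\simeq\operatorname{tr}[C(I-G)^2]+\bar e\operatorname{tr}[G^2]/\alpha.$$
This proves (A2).

In the same way, $\mathbb E\,r_G^\top Xw/d\simeq\alpha a\operatorname{tr}[C(I-G)]$. The left side of (A3) is therefore asymptotic to $\alpha a\big(\operatorname{tr}[C(I-G)]+\rho-a\,e(G)\big)$. This equals the right side by the definition of $e(G)$.

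*Determinant.* Replace $A$ by $\tau A$, with gain $G^\tau$ and parameter $a^\tau$. The $\tau$-derivative of the left side of (A4) is at most $\|A\|\operatorname{tr}[W]$, and by (A1) it is asymptotic to $\operatorname{tr}[G^\tau]/\tau$. The function $2\varphi(a)+\operatorname{tr}[\log(I+\alpha a\tau A)]$ is stationary in $a$ at $a^\tau$, so its total $\tau$-derivative is also $\operatorname{tr}[G^\tau]/\tau$. Integrate from $0$ to $1$. ∎

## Appendix B: Error of Gaussian Curricula

The number $T$ in Result 1 is bounded above and below, and so is $\operatorname{tr}[G_T]$. Write $G=G_T$, $P=\mathcal N(0,C_{\rm train})$ and $\Pi=\mathcal N(\hat w_G,TN)$. The measure $\Pi$ is the posterior for the prior $P$ at noise level $T$. By the formula for Gaussian relative entropy and Lemma 1,
$$\frac1d{\rm KL}(\Pi\|P)=\frac1{2d}\Big(\log\det(I+AW)-\operatorname{Tr}(NW)+\frac{r_G\cdot X\hat w_G}T\Big)\simeq\mathcal R(T).\tag{B1}$$

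**Lemma 2.** Let $\mathcal B\subset\mathbb R^d$ and $\mathcal B'\subset\mathbb R^{2d}$ depend on $(X,w,\epsilon)$ but not on the tasks. Suppose that $\Pi(\mathcal B)$ and $\Pi^{\otimes2}(\mathcal B')$ are at most $e^{-cd}$ w.h.p. Then
$$\sum_jp_j\mathbf 1\{t_j\in\mathcal B\}\simeq0,\qquad\sum_{j\ne j'}p_jp_{j'}\mathbf 1\{(t_j,t_{j'})\in\mathcal B'\}\simeq0 .$$

*Proof.* Condition on $(X,w,\epsilon)$, and set
$$U(t)=-\frac{|y-Xt|^2}{2\rho_{\rm train}},\qquad Z=\sum_je^{U(t_j)},\qquad\Lambda(\mu)=\log\mathbb E_Pe^{\mu U},\qquad D(\mu)=\mu\Lambda'(\mu)-\Lambda(\mu).$$
The measure $e^{\mu U-\Lambda(\mu)}P$ has relative entropy $D(\mu)$ with respect to $P$. It equals $\Pi$ at $\mu=m\equiv\rho_{\rm train}/T$. Either $m=1$ or $\mathcal R(T)=R$, so (B1) gives, in probability,
$$D(m)\le\log k+o(d),\qquad(1-m)(\log k-D(m))=o(d).\tag{B2}$$

The quantity $\Lambda''(\mu)$ is the variance of a Gaussian quadratic form, and it is $O(d)$ on $[m/2,1]$. Let $N_\mu$ be the matrix $N$ at noise level $\rho_{\rm train}/\mu$. The quadratic part of the form gives
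$$\Lambda''(\mu)\ge\tfrac12\operatorname{Tr}\big((N_\mu W)^2\big)\ge\tfrac d2\operatorname{tr}[N_\mu W]^2 .$$
The last trace increases with $\mu$. By (A1), $\Lambda''\ge cd$ on the whole interval w.h.p.

Fix a small $\eta>0$ and take $\mu=m-\eta$. Since $D'=\mu\Lambda''$, we have $D(\mu)\le\log k-c\eta d$ w.h.p. Chebyshev's inequality under the tilted measure gives
$$P\big(|U-\Lambda'(\mu)|\le d^{2/3}\big)\ge\tfrac12e^{-D(\mu)-d^{2/3}}.$$
The number of tasks in this window is binomial with diverging mean, so it exceeds half its mean w.h.p. Hence $\log Z\ge\log k-D(\mu)+\Lambda'(\mu)-o(d)$. Let $\eta\to0$, multiply by $m$, and use (B2). This gives
$$m\log Z\ge\log k+\Lambda(m)-o(d).$$
Since $m\le1$, it follows that, simultaneously for all $j$,
$$p_j\le p_j^m=\frac{e^{mU(t_j)}}{Z^m}\le\frac{e^{o(d)}}k\,\frac{d\Pi}{dP}(t_j).$$
The sum $k^{-1}\sum_j\frac{d\Pi}{dP}(t_j)\mathbf 1\{t_j\in\mathcal B\}$ has mean $\Pi(\mathcal B)$ over the tasks. The corresponding sum over distinct pairs has mean at most $\Pi^{\otimes2}(\mathcal B')$. Markov's inequality proves both claims. ∎

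**Proof of Result 1.** Put $s_j=t_j-\hat w_G$, $\bar s=\hat w-\hat w_G$ and $Y=\sum_jp_j^2$. Let $s,s'$ be independent draws from $\mathcal N(0,TN)$, and let $Q$ be $I$ or $W$. The four quantities
$$s^\top Qs/d-T\operatorname{tr}[QN],\qquad s^\top Qs'/d,\qquad s\cdot v_G/d,\qquad\epsilon\cdot Xs/d$$
exceed any fixed tolerance in absolute value with conditional probability at most $e^{-cd}$, w.h.p. Also, $\max_j|t_j|^2/d=O(1)$. Lemma 2 therefore gives
$$\sum_jp_j\frac{s_j^\top Qs_j}d\simeq T\operatorname{tr}[QN],\qquad\frac{\bar s^\top Q\bar s}d\simeq YT\operatorname{tr}[QN],\qquad\frac{\bar s\cdot v_G}d\simeq0,\qquad\frac{\epsilon\cdot X\bar s}d\simeq0.\tag{B3}$$

Let $\Sigma$ be the covariance of the posterior (1). By (B3), $\operatorname{tr}[W\Sigma]\simeq(1-Y)T\operatorname{tr}[G]$. For any curriculum, integration by parts in $\epsilon$ gives
$$\mathbb E\,\epsilon\cdot X\hat w=\frac\rho{\rho_{\rm train}}\,\mathbb E\operatorname{Tr}(W\Sigma).\tag{B4}$$
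By (B3) and (A1), the left side divided by $d$ is asymptotic to $\rho\operatorname{tr}[G]$. Thus $\mathbb EY\simeq1-\rho_{\rm train}/T$. Using (B3) with $Q=I$,
$$\mathcal E_{\rm ICL}=\rho+\tfrac1d\mathbb E|v_G-\bar s|^2\simeq e(G)+(T-\rho_{\rm train})\frac{1-a_T}{a_T}.$$
By (3), this is (5). ∎

## Appendix C: Water-Filling and Pruning

**Solution of (6).** On the feasible set, $\operatorname{tr}[G^2]\le\operatorname{tr}[G]<\alpha$, so a minimizer exists. Put $\sigma=e_{\rm opt}/\alpha$ and
$$\Phi(G)=\rho+\operatorname{tr}[C(I-G)^2]+\sigma\operatorname{tr}[G^2]=e_{\rm opt}+\big(1-\operatorname{tr}[G^2]/\alpha\big)\big(e(G)-e_{\rm opt}\big).$$
The minimizers of (6) are exactly those of the strictly convex function $\Phi$. The matrix (7) is feasible and satisfies
$$C(I-G_*)-\sigma G_*=C\wedge\theta,\qquad\operatorname{tr}[G_*(C\wedge\theta)]=\theta\alpha(1-a_R).\tag{C1}$$
So the gradient of $\Phi$ at $G_*$ is a negative multiple of $C\wedge\theta$. Every feasible $G$ has $\operatorname{tr}[G(C\wedge\theta)]\le\theta\alpha(1-a_R)$. Hence $G_*$ is the minimizer. The equation $\Phi(G_*)=e_{\rm opt}$ becomes
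$$e_{\rm opt}=\rho+\operatorname{tr}[C(I-G_*)]-\theta\alpha(1-a_R).\tag{C2}$$

Since $\sigma\ge\rho/\alpha$, the matrix $G_*$ is the gain of a bounded $A$. Its normalized trace is bounded below, because either $\theta=0$ or the constraint is active.

**Proof of Result 2(b).** Define $R'<R$ by $1-a_{R'}=(1-\delta)(1-a_R)$. The matrix $(1-\delta)G_*$ is feasible at rate $R'$. So for small fixed $\delta$, we have $e_{\rm opt}(R')\le e_{\rm opt}(R)+\eta$. Let $G,A,a$ be optimal at rate $R'$. Then $\varphi(a)\le R'$.

Take $C_{\rm train}=\lambda A$ and $\rho_{\rm train}=\lambda$. At $T=\lambda$, the gain is $G$ and $z=\lambda/(\alpha a)$. Thus
$$\mathcal R(\lambda)=\varphi(a)-\tfrac12\operatorname{tr}[\log(I-G)+G]+O(1/\lambda).$$
Draw $k'=\lfloor e^{d\mathcal R(\lambda)}\rfloor$ tasks. By Result 1, their average error is $e(G)+o(1)$.

Choose $M$, independent of $\lambda$, so that $|\hat w_G|^2\le(M-1)d$ w.h.p. Set
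$$K=\lambda(1-a)/a+M,\qquad\mathcal S=\{t:|t|^2\le Kd\}.$$
Under $\Pi=\mathcal N(\hat w_G,\lambda N)$, the variable $|t|^2/d$ concentrates exponentially around $|\hat w_G|^2/d+\lambda\operatorname{tr}[N]$. Hence $\Pi(\mathcal S^c)\le e^{-cd}$ w.h.p. By Lemma 2, the tasks outside $\mathcal S$ carry vanishing posterior mass. Deleting them therefore leaves a nonempty set w.h.p., and changes $\hat w$ by $o(\sqrt d)$.

To count the remaining tasks, apply Markov's inequality to $\exp(-\alpha a|t|^2/2\lambda)$:
$$P(\mathcal S)\le e^{\alpha aKd/2\lambda}\det(I+\alpha aA)^{-1/2}=\exp\Big\{\frac d2\Big(\operatorname{tr}[G+\log(I-G)]+\frac{\alpha aM}\lambda\Big)\Big\}.$$
Their expected number is thus at most $\exp\{d(\varphi(a)+O(1/\lambda))\}$. For a large fixed $\lambda$, their number lies between $1$ and $e^{Rd}$ w.h.p. Conditional on this event, the average error is still $e(G)+o(1)$. Some realization does at least as well as the average. ∎

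## Appendix D: Lower Bound for Arbitrary Curricula

Write $v_*,r_*,a_*$ for the ridge quantities of $G_*$. We prove a bound that is linear in the estimator, so that it survives averaging.

**Proposition.** Let $k\le e^{Rd}$ and $|t_j|^2\le Kd$. Let $h_j$ be deterministic real numbers, and let $\hat\jmath$ minimize $\frac12|r_j|^2+h_j$. Then, uniformly in the $t_j$ and $h_j$,
$$\rho+\mathbb E\,v_{\hat\jmath}\cdot v_*/d\ge e_{\rm opt}(R)-o(1).$$

**Proof of Result 2(a).** Take $h_j=-\rho_{\rm train}(\log\pi_j+\xi_j)$, with independent standard Gumbel variables $\xi_j$. Given the context, $\hat\jmath$ then has law $(p_j)$. Apply the Proposition conditionally on $\xi$, and average. This gives
$$\rho+\mathbb E(w-\hat w)\cdot v_*/d\ge e_{\rm opt}-o(1).$$
Now use (A2) and the identity $|w-\hat w|^2=2(w-\hat w)\cdot v_*-|v_*|^2+|\hat w-\hat w_{G_*}|^2$. ∎

The proof of the Proposition uses the Chernoff bound
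$$\mathbb P(\chi^2_\ell\le a\ell)\le e^{-d\varphi(a)},\qquad0<a\le1,\tag{D1}$$
and one published theorem.

**Positivity principle** ([20], Theorem 1). On the unit sphere of $\mathbb R^n$, define
$$g(u)=V\sum_{p\ge1}2^{-p}\omega_p\sum_{i_1,\dots,i_p}g_{i_1\dots i_p}u_{i_1}\cdots u_{i_p}.$$
Here the $g_{i_1\dots i_p}$ are standard Gaussian, the $\omega_p$ are uniform on $[0,1]$, and all are independent. For every $\delta>0$ there is a $V$, depending only on $\delta$, with the following property. For every $n$ and every probability measure $\nu$ on the sphere, the probability measure $\nu_g\propto e^g\nu$ satisfies
$$\mathbb E\,\nu_g^{\otimes2}\{u\cdot u'\le-\delta\}\le\delta .$$

### 1. An auxiliary Gibbs measure

Attach four observables to each task:
$$Q_j=(Q^1_j,Q^2_j,Q^3_j,Q^4_j)=\Big(\rho+\frac{v_j\cdot v_*}d,\ \ \frac{r_j\cdot r_*}\ell,\ \ \frac{r_j\cdot\epsilon}{\rho\ell},\ \ \rho+\frac{|v_j|^2}d\Big).$$
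We have $\max_j|Q_j|=O(1)$. By the derivative formulas of Appendix A, $\max_j|\nabla Q_j|=O(d^{-1/2})$.

Suppose that the Proposition fails along some sequence of instances. Pass to a subsequence on which $R$, $e_{\rm opt}$ and $a_*$ converge and $Q_{\hat\jmath}$ converges in law. We use the same letters for the limits. By uniform integrability, the support of the limiting law contains a point
$$\mathbf o=(o_1,o_2,a,o_4)\qquad\text{with}\qquad o_1<e_{\rm opt},\quad o_4\ge\rho.\tag{D2}$$
We derive a contradiction from (D2).

Fix $\beta\ge1$, unrelated to $\rho_{\rm train}$. Let $u_j\in\mathbb R^{\ell+1}$ be the unit vector in the direction $(r_j,\sqrt\ell/\beta)$. Let $g$ be the field above, with $\delta=\beta^{-2}$, and let $\zeta$ be uniform on $[0,1]^4$. Both are independent of everything else. Define
$$\Delta_j=\beta^{-2/3}d\,|Q_j-\mathbf o|^2-\beta^{-1}\big(\sqrt d\,\zeta\cdot Q_j+g(u_j)\big).$$

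Let $\langle\cdot\rangle$ denote the average over $j$ with weights proportional to
$$\exp\{-\beta(\tfrac12|r_j|^2+h_j+\Delta_j)\}.$$
Primes denote an independent second draw. For vectors or matrices, write $\operatorname{Cov}(F,\tilde F)=\langle F\cdot\tilde F\rangle-\langle F\rangle\cdot\langle\tilde F\rangle$ and $\operatorname{Var}F=\operatorname{Cov}(F,F)$. The expectation $\mathbb E$ includes $g$ and $\zeta$.

We always take $d\to\infty$ first and $\beta\to\infty$ second. Terms $o(1)$ vanish at fixed $\beta$. Constants in $O(\cdot)$ do not depend on $\beta$ unless marked. We write $x\approx x'$ if $\lim_\beta\limsup_d|x-x'|=0$.

The field $g$ has an analytic covariance and is smooth. At a fixed point, given the $\omega_p$, its value and its gradient are Gaussian with covariance of operator norm $O(V^2)$. A union bound over the $k$ points $u_j$ shows that both are $O_\beta(\sqrt d)$ there. The map $r_j\mapsto u_j$ is $\beta/\sqrt\ell$-Lipschitz. Therefore
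$$\max_j|\nabla\Delta_j|=O(\beta^{-2/3}\sqrt d)+O_\beta(1).\tag{D3}$$

**Lemma 3.** We have $|\langle Q\rangle-\mathbf o|\le O(\beta^{-1/6})+o(1)$ and $\mathbb E\operatorname{Var}Q=o(1)$.

*Proof.* Let $L$ be the minimum of $\frac12|r_j|^2+h_j$. Let $L'$ be the minimum after adding $\beta^{-2/3}d|Q_j-\mathbf o|^2$. Both have gradient $O(\sqrt d)$, and hence variance $O(d)$. Moreover,
$$0\le L'-L\le d\,|Q_{\hat\jmath}-\mathbf o|^2 .$$
Since $\mathbf o$ is in the limiting support, for each $\eta>0$ the right side is at most $\eta d$ with probability bounded below. Concentration then forces $(L'-L)/d\simeq0$.

Consequently, the Gibbs mass of the set $\{|Q_j-\mathbf o|^2>2R\beta^{-1/3}\}$ is at most
$$k\exp\{-2Rd+\beta(L'-L)+O_\beta(\sqrt d)\}\simeq0 .$$
This proves the first claim. For the second, integrate $\partial_{\zeta_n}\langle Q^n\rangle=\sqrt d\operatorname{Var}Q^n$ over $\zeta_n\in[0,1]$. ∎

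### 2. Integration by parts

Call a smooth family $F_j(X,w,\epsilon)$ *regular* if $\max_j|F_j|=O(\sqrt d)$ and $|F_j-F_{j'}|\le O(1)|t_j-t_{j'}|$ for all $j,j'$. Let $\Sigma$ now be the Gibbs covariance matrix of $t$, and set
$$J=\beta\,\mathbb E\Sigma,\qquad\chi=\operatorname{tr}[J],\qquad b=\beta\,\mathbb E\operatorname{Var}(r)/\ell .$$

For regular $F,q,f$, Gaussian integration by parts gives
$$\begin{aligned}
\mathbb E\langle\epsilon\cdot F\rangle&=\rho\,\mathbb E\langle\operatorname{div}_\epsilon F\rangle-\rho\beta\,\mathbb E\operatorname{Cov}(F,r)+{\rm Rem},\\
\mathbb E\langle w\cdot F\rangle&=\mathbb E\langle\operatorname{div}_w(CF)\rangle-\beta\,\mathbb E\operatorname{Cov}(CF,X^\top r)+{\rm Rem},\\
\mathbb E\langle q^\top Xf\rangle&=\tfrac1d\,\mathbb E\big\langle{\textstyle\sum_{i,n}}\partial_{in}(q_if_n)\big\rangle-\tfrac\beta d\,\mathbb E\operatorname{Cov}(qf^\top,rv^\top)+{\rm Rem}.
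\end{aligned}\tag{D4}$$
Each remainder is $-\beta$ times the expected covariance of a regular family with a block of $\nabla\Delta$. In the last line that family is $qf^\top/\sqrt d$. Since $\mathbb E\operatorname{Var}t=\chi d/\beta$, Cauchy–Schwarz and (D3) give
$$|{\rm Rem}|/d\le O(\beta^{-1/6})\sqrt\chi+o(1).$$

We must bound $\chi$ independently of $\beta$. The first line of (D4), with $F=r$, gives
$$b=1-\mathbb E\langle Q^3\rangle+O(\beta^{-1/6})\sqrt\chi+o(1).$$
By (D1) and a union bound, w.h.p. every pair of tasks satisfies $|X(t_j-t_{j'})|^2\ge\alpha a_{3R}|t_j-t_{j'}|^2$. Hence $b\ge a_{3R}\chi-o(1)$. These two relations bound $\limsup_d\chi$ uniformly in $\beta$. It follows that ${\rm Rem}/d\approx0$, and that
$$b\approx1-a.\tag{D5}$$

The observables can now be taken out of covariances. For regular $F$ and $\tilde F$,
$$\frac\beta d\,\mathbb E\operatorname{Cov}(F,Q^n\tilde F)\approx\mathbf o_n\,\frac\beta d\,\mathbb E\operatorname{Cov}(F,\tilde F).\tag{D6}$$
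Indeed, by Lemma 3, replacing $Q^n$ by $\langle Q^n\rangle$ costs $o(1)$ at fixed $\beta$. Replacing $\langle Q^n\rangle$ by $\mathbf o_n$ then costs $O(\beta^{-1/6})\chi+o(1)$, because $|\operatorname{Cov}(F,\tilde F)|\le O(1)\operatorname{Var}t$.

### 3. Task diversity limits the degrees of freedom

**Lemma 4.** We have $a\ge a_R$.

*Proof.* Use the last line of (D4) with $q=r$ and $f=v$. Its left side is $\mathbb E\langle|r|^2-r\cdot\epsilon\rangle$, and the sum of derivatives is $\ell|v|^2$. Since $2v\cdot v'=|v|^2+|v'|^2-|t-t'|^2$,
$$\operatorname{Cov}(rv^\top,rv^\top)=\operatorname{Cov}(r,|v|^2r)+\tfrac12\big\langle(r\cdot r')\,|t-t'|^2\big\rangle .$$
By (D5) and (D6), we obtain
$$\frac{\mathbb E\langle|r|^2\rangle}\ell\approx a\,o_4-\Theta,\qquad\Theta=\frac\beta{2d\ell}\,\mathbb E\big\langle(r\cdot r')\,|t-t'|^2\big\rangle.\tag{D7}$$

Apply the positivity principle conditionally on $(X,w,\epsilon,\zeta)$. Take $\nu$ to be the law of $u_j$ under the Gibbs weights with $g$ omitted. The event $u\cdot u'\le-\beta^{-2}$ then has expected Gibbs probability at most $\beta^{-2}$. Outside that event,
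$$r\cdot r'\ge-\beta^{-2}\big(2\ell+\max_j|r_j|^2\big).$$
We also have $|t-t'|^2\le4Kd$ and $\max_j|r_j|^2/\ell=O(1)$. Therefore $\Theta\ge-O(1/\beta)-o(1)$.

On the other hand, given $w$, the residual $r_j$ has law $\mathcal N(0,Q_j^4I_\ell)$. Fix $0<a'<a_R$. By (D1) and a union bound, w.h.p. every $j$ satisfies $|r_j|^2/\ell\ge a'Q_j^4$. Comparing with (D7) gives $a'o_4\le a\,o_4$. Since $o_4>0$, the claim follows. ∎

### 4. Every selector has an effective gain

Define $\bar G=\alpha aJ$. By Lemma 4, $\bar G\succeq0$.

**Lemma 5.** We have $\operatorname{tr}[\bar G]\approx\alpha(1-a)$, and
$$o_1\approx\rho+\operatorname{tr}\big[C(I-G_*)(I-\bar G)\big]+\frac{o_1}\alpha\operatorname{tr}[G_*\bar G].\tag{D8}$$

*Proof.* We evaluate $\mathbb E\langle\epsilon^\top XBv\rangle/d$ in two ways. The first line of (D4), with $F=XBv$, gives $-\rho\beta\,\mathbb E\operatorname{tr}[B\Sigma W]$. The last line, with $q=\epsilon$ and $f=Bv$, gives
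$$-\frac\beta{d^2}\,\mathbb E\operatorname{Cov}\big(Bv,(\epsilon\cdot r)v\big)\approx-\rho\alpha a\operatorname{tr}[BJ].$$
Hence
$$\beta\,\mathbb E\operatorname{tr}[B\Sigma W]\approx\operatorname{tr}[B\bar G].\tag{D9}$$
For $B=I$ the left side is $\alpha b$, which proves the first claim by (D5).

Next use the second line of (D4) with $F=Bv$, followed by (D9) with $CB$ in place of $B$. This gives
$$\mathbb E\langle w\cdot Bv\rangle/d\approx\operatorname{tr}[CB(I-\bar G)].\tag{D10}$$

Now use the last line of (D4) with $q=r$ and $f=v_*$. By (A6), the sum of derivatives is
$$\ell\,v\cdot v_*-(r\cdot r_*)\operatorname{Tr}N+O(d),$$
where $N$ belongs to $G_*$. The covariance equals $\operatorname{Cov}(r,(v\cdot v_*)r)$. Dividing by $\ell$ gives
$$o_2-\rho a\approx(o_1-\rho)-o_2\frac{1-a_*}{a_*}-b\,(o_1-\rho).$$
By (D5), this says that
$$o_2=a\,a_*\,o_1.\tag{D11}$$

Finally, use the last line of (D4) with $q=r_*$ and $f=G_*v$. Rewrite its left side by (A5), and the sum of derivatives by (A6). The covariance equals $\operatorname{Cov}(G_*v,(r\cdot r_*)v)$. Dividing by $d$ gives
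$$\frac{\alpha a_*}d\,\mathbb E\big\langle(w-v_*)\cdot(I-G_*)v\big\rangle\approx\frac{\alpha a_*}d\,\mathbb E\langle v_*\cdot G_*v\rangle-\alpha o_2\operatorname{tr}[G_*J].$$
Collecting the terms that contain $v_*$,
$$o_1-\rho\approx\frac1d\,\mathbb E\langle w\cdot(I-G_*)v\rangle+\frac{o_2}{a_*}\operatorname{tr}[G_*J].$$
Substituting (D10) and (D11) gives (D8). ∎

### 5. Proof of the Proposition

Put $\kappa=\operatorname{tr}[G_*\bar G]/\alpha$. By (D8) and (C1),
$$o_1(1-\kappa)\approx\rho+\operatorname{tr}[C(I-G_*)]-\operatorname{tr}[\bar G(C\wedge\theta)]-e_{\rm opt}\,\kappa .$$
Since $\bar G\succeq0$, Lemmas 4 and 5 give
$$\operatorname{tr}[\bar G(C\wedge\theta)]\le\theta\operatorname{tr}[\bar G]\approx\theta\alpha(1-a)\le\theta\alpha(1-a_R).$$
Together with (C2), these relations imply
$$\liminf_{\beta\to\infty}\ \liminf_{d\to\infty}\ (o_1-e_{\rm opt})(1-\kappa)\ge0 .$$
Because $G_*\preceq I$, we have $1-\kappa\ge1-\operatorname{tr}[\bar G]/\alpha\approx a>0$. Hence $o_1\ge e_{\rm opt}$, which contradicts (D2). ∎

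## Appendix E: Task Diversity Thresholds

**Proof of Corollary 1.** Note that $R_{\rm opt}=\varphi(a_B)$. So $G_B$ is feasible in (6) exactly when $R\ge R_{\rm opt}$. Otherwise, every feasible $G$ satisfies
$$\operatorname{tr}[(G-G_B)^2]\ge\operatorname{tr}[G_B-G]^2\ge\alpha^2(a_R-a_B)^2 .$$
Part (a) now follows from (3).

For the matched curriculum at $T=\rho$, we have $z=\sigma_B$ and $G_T=G_B$. The last term of (4) then equals $\frac12\operatorname{tr}[G_B]$, so $\mathcal R(\rho)=R_{\rm match}$. For $R\ge R_{\rm match}$, Result 1 gives the Bayes error.

Suppose that $R\le R_{\rm match}-\eta$. For $T\ge\rho$, both $z$ and $a_T$ are bounded below, and $dT/dz\ge\alpha a_T$. So $\mathcal R$ is Lipschitz there, uniformly in $d$. The number $T$ in Result 1 therefore exceeds $\rho$ by a constant, and the last term of (5) is bounded below. Also, $\varphi(a_T)\le\mathcal R(T)\le R$. Thus $G_T$ is feasible in (6), and $e(G_T)\ge e_{\rm opt}(R)$. This proves (b). ∎

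**Proof of Corollary 2.** The estimator $\hat w_{G_B}$ is the posterior mean under the test distribution. The hypothesis therefore gives $\mathbb E|\hat w-\hat w_{G_B}|^2=o(d)$. Draw an index $\hat\jmath$ from the posterior (1). By (B4) and Lemma 1,
$$\frac1\ell\,\mathbb E|y-Xt_{\hat\jmath}|^2=\frac1\ell\,\mathbb E|y-X\hat w|^2+\frac{\rho_{\rm train}}{\rho\ell}\,\mathbb E\,\epsilon\cdot X\hat w\simeq a_B\rho+(1-a_B)\rho_{\rm train}\le\rho .$$
Let $\mathsf h$ denote differential entropy, which at a given second moment is largest for a Gaussian. The conditional mutual information between $\hat\jmath$ and $y$ given $X$ is at most $\log k$. Therefore
$$\log k\ge\mathsf h(y\mid X)-\mathsf h(y-Xt_{\hat\jmath})\ge\tfrac12\,\mathbb E\log\det(I+CW/\rho)-o(d).$$
By (A4), the right side is $dR_{\rm match}-o(d)$. ∎
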